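# ON THE ACCURACY OF THE EREMIN–MAZUROV METHOD FOR SMOOTH CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eremin–Mazurov method alternates steps against a linear objective with relaxation steps on violated convex constraints. Suppose that the constraints have Lipschitz gradients, the optimal set is nonempty and bounded, and there is exactly one vector of Lagrange multipliers. We prove that the estimate $\delta(\varepsilon)+2\varepsilon$ for a small constant step $\varepsilon$ improves to $\delta(C\varepsilon^2)+C\varepsilon$, and that $N$ linearly decreasing steps give error $O(N^{-2/3})$ at the last point. Examples with one constraint in the plane show that neither exponent can be raised. For the second exponent this holds under every rule for choosing steps and relaxations. For every strictly solvable configuration of active gradients with several multiplier vectors, both improvements fail for some problem and some choice of relaxation steps. Hölder gradients are also treated.

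Let $(c,x)$, where $|c|=1$, be minimized subject to

$$f_j(x)\le 0\qquad (j=1,\dots,l),\tag{1}$$

with $f_j$ convex and differentiable on $R^n$. Write $M$ for the feasible set, $\tilde m$ for the optimal value, and $\tilde M$ for the optimal set, which we always take to be nonempty and bounded. Denoting distance to $\tilde M$ by $|x-\tilde M|$, put

$$d(x)=\max_j f_j(x),\qquad E(x)=\max\{(c,x)-\tilde m,\ d(x)\},\qquad \delta(\varepsilon)=\max_{E(x)\le\varepsilon}|x-\tilde M|.$$

The error $E$ is convex and nonnegative, and it vanishes exactly on $\tilde M$. Hence $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

Eremin and Mazurov [1] apply a Fejér operator until $d\le\lambda_k$ and then move by $-\lambda_kc$. For $\lambda_k=\varepsilon$ they show that the iterates eventually stay within $D(\varepsilon)=\delta(\varepsilon)+2\varepsilon$ of $\tilde M$. Their operators are built from smooth constraints, but the estimate does not use smoothness. We determine how much smoothness can add. The answer depends on whether the Lagrange multipliers are unique.

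**I.** An **elementary step** is a passage from $z$ to $z'=z-\sum t_j\nabla f_j(z)$ in which

$$t_j\ge0,\qquad t_j=0\ \text{ if } f_j(z)\le0,\qquad |z'-z|^2\le2\sum t_jf_j(z).\tag{2}$$

Its **weight** is $\sum t_j$. A **correction** is a finite, possibly empty, chain of elementary steps. Its weight and length are the sums of those of its steps.

Conditions (2) hold if $0<\omega<2$, the numbers $w_j\ge0$ vanish on the satisfied constraints, and

$$t_j=\omega w_j\,\frac{\sum_i w_if_i(z)}{|\sum_i w_i\nabla f_i(z)|^2}.$$

The four operators $\varphi$ constructed in [1] arise as follows:

1) $w_j=1$ for one most violated constraint and $w_j=0$ for the others;

2) the $w_j$ are fixed positive constants on the violated constraints;

3) $w_j=f_j^+(z)$, where $a^+=\max(a,0)$;

4) single-constraint steps are made for $j=1,\dots,l$ in turn.

We study all processes of the form

$$x_k\text{ is obtained from }p_k\text{ by a correction},\qquad d(x_k)\le\lambda_k,\qquad p_{k+1}=x_k-\lambda_kc,\tag{3}$$

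where $\lambda_k>0$. In [1], $x_k=\varphi^{n_k}(p_k)$. We need four properties. The letter $C$ denotes positive constants, which may differ from one occurrence to the next.

1°. *For an elementary step and any $y$, $|z'-y|^2\le|z-y|^2+2\sum t_jf_j(y)$. In particular, corrections do not increase the distance to any point of $M$.*

This follows from (2) and the inequality $(\nabla f_j(z),z-y)\ge f_j(z)-f_j(y)$.

2°. *Let $d(s)=-\sigma<0$ for some $s$, and let $p$ range over a bounded set. Then every correction from $p$ has weight and length at most $Cd^+(p)$.*

Indeed, let $\rho=d(p)>0$, $\theta=2\rho/(2\rho+\sigma)$ and $y=p+\theta(s-p)$. Then $d(y)\le-\theta\sigma/2$. By 1°, the weight $T$ satisfies $\theta\sigma T\le\theta^2|s-p|^2$, so $T\le2\rho|s-p|^2/\sigma^2$. The chain stays within $|s-p|$ of $s$, where the gradients are bounded. This bounds its length.

3°. *For each $r>0$ there is $\gamma>0$ with the following property. If all $\lambda_k\le\gamma$, then $|x_k-\tilde M|\le\max(r,|p_0-\tilde M|)$ for all $k$, and $|x_k-\tilde M|\le r$ whenever $\gamma\sum_{i<k}\lambda_i>|p_0-\tilde M|^2$.*

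This is essentially the argument of [1]. Choose $\gamma$ with $\delta(\gamma)+\gamma\le r$. If $E(x_k)\le\gamma$, then $|x_{k+1}-\tilde M|\le r$. Otherwise $(c,x_k)-\tilde m>\gamma$, and 1° gives $|x_{k+1}-\tilde M|^2\le|x_k-\tilde M|^2-\gamma\lambda_k$.

4°. *Under the hypotheses of 2°, fix one of the operators 1)–4). The least positive integer $n'$ with $d(\varphi^{n'}(p))\le\lambda$ is at most $1+Cd^+(p)/\lambda$.*

By 2°, it suffices to show that an application of $\varphi$ at $z\notin M$ has length at least $d(z)/C$. For 1)–3) this holds because a most violated constraint carries a share of $\sum w_j$ bounded away from zero. For 4), let $G$ bound the gradients. Either the chain travels $d(z)/(2G)$ before it treats that constraint, or the constraint is then still violated by at least $d(z)/2$.

**II.** A **multiplier vector** is a vector $u\ge0$ such that

$$L(x)=(c,x)-\tilde m+\sum u_jf_j(x)\ge0\quad\text{for all }x.$$

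Equivalently, $u$ satisfies the Kuhn–Tucker conditions at an optimal point. **Condition (U)** requires that there be exactly one such vector.

Condition (U) holds if the active gradients at an optimal point are linearly independent. It also holds for almost all right-hand sides $b$ for which the system $f_j(x)<b_j$ is solvable. Indeed, the multiplier vectors are the negatives of the subgradients of the optimal value as a function of $b$, and this convex function is differentiable almost everywhere.

We write $f\in C^{1,\nu}$, $0<\nu\le1$, if $\nabla f$ is Hölder continuous with exponent $\nu$ on bounded sets. Throughout, $q=1+\nu$.

**Theorem 1.** *Let $f_j\in C^{1,\nu}$, let (U) hold, and let $|p_0-\tilde M|\le R$. There is a constant $C$, depending only on the problem, $\nu$ and $R$, such that for every choice of corrections in (3):*

*1) if $\lambda_k=\varepsilon\le1/C$, then for all sufficiently large $k$*
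$$|p_k-\tilde M|\le\delta(C\varepsilon^{q})+C\varepsilon;$$

*2) if $N\ge C$ and $\lambda_k=N^{-1/(q+1)}(1-k/N)$ for $0\le k<N$, then*
$$E(p_N)\le CN^{-q/(q+1)}.$$

*For each fixed operator 1)–4), with the least admissible $n_k$, computing this $p_N$ takes $O(N)$ applications of the operator.*

Neither strict complementarity nor a growth condition is assumed.

**Proof.** Place the origin at an optimal point, so that $\tilde m=0$. By 3° and 1°, all points of the process lie in a fixed bounded set.

**Step 1.** We first draw the consequences of (U). Put $a_j=\nabla f_j(0)$ and $J=\{j\mid u_j>0\}$, and let $I$ be the set of the other indices. Then $f_j(0)=0$ for $j\in J$, and $c=-\sum_Ju_ja_j$.

The gradients active at $0$ admit no nontrivial relation $\sum\beta_ja_j=0$ with $\beta_i\ge0$ for $i\in I$, since a small multiple of $\beta$ could be added to $u$. Thus the $a_j$, $j\in J$, are independent. By the theorem of the alternative, some $v$ is orthogonal to them and satisfies $(a_i,v)<0$ for all active $i\in I$. After scaling $v$ down, we have $f_i(v)\le-\sigma<0$ for all $i\in I$. A small perturbation of $v$ is a descent direction at $0$ for every active constraint, so 2° applies.

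Let $F=(f_j)_{j\in J}$, $A=F'(0)$ and $B=A^T(AA^T)^{-1}$. Then $AB$ is the identity, and $BA$ is the orthogonal projector onto the span of the $a_j$, $j\in J$. The functions $f_j(x)-(a_j,x)$, $j\in J$, are nonnegative, and $L$ is their combination with the positive coefficients $u_j$. Consequently $L(x)$, $F(x)$ and $Ax$ all vanish on $\tilde M$.

A nonnegative function $h\in C^{1,\nu}$ satisfies $|\nabla h|\le Ch^{\nu/q}$ on bounded sets. To see this, move a distance $(|\nabla h|/C)^{1/\nu}$ against the gradient and use $h\ge0$. Putting $\mu=L^{1/q}$, we obtain on bounded sets

$$\|F'(x)-A\|+|\nabla L(x)|\le C\mu(x)^\nu,\qquad|\mu(x)-\mu(x')|\le C|x-x'|.\tag{4}$$

**Step 2.** Let $U_r=\{x\mid|x-\tilde M|\le r\}$. We claim that there are $r_0,C_0>0$ such that, for every $x\in U_{r_0}$ and $0\le\tau\le r_0$, some $y$ satisfies

$$F(y)=0,\qquad f_i(y)\le-\tau\ \ (i\in I),\qquad|y-x|\le C_0\bigl(|F(x)|+d^+(x)+\tau\bigr).\tag{5}$$

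Put $e=|F(x)|+d^+(x)+\tau$, and let $G$ be a Lipschitz constant of the $f_j$ on $U_1$. Set

$$\theta=(1+4G\|B\|)e/\sigma,\qquad x'=x+\theta(v-x).$$

For small $r_0$ we have $\theta\le1$, and the segment $[x,x']$ is as close to $\tilde M$ as we wish. On this segment the vector $F'(z)(v-x)=(F'(z)-A)(v-x)-Ax$ is as small as we wish. Hence $|F(x')|\le2e$. By convexity, $f_i(x')\le d^+(x)-\theta\sigma$ for $i\in I$.

Near $\tilde M$ the matrix $F'B$ is close to the identity, so the map $z\mapsto z-BF(z)$ at least halves $|F|$. Its iterates from $x'$ therefore converge to a point $y$ with $F(y)=0$ and $|y-x'|\le4\|B\|e$. Then $f_i(y)\le d^+(x)-e\le-\tau$, and (5) follows.

**Step 3.** Put $\Sigma=\{y\in M\mid F(y)=0\}\supset\tilde M$ and $\rho_k=|x_k-\Sigma|$. Fix $\alpha\in(0,1]$ with $2\alpha C_0\le\min_Ju_j$. Then fix $r\le r_0$ such that $|\nabla L|\le\alpha$ on $U_{2r}$.

Suppose that $x_k\in U_r$, and let $y$ be a nearest point of $\Sigma$, so that $y\in U_{2r}$. We have $-f_j(x_k)\ge|f_j(x_k)|-2\lambda_k$, and (5) with $\tau=0$ gives $|F(x_k)|\ge\rho_k/C_0-\lambda_k$. Hence

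$$(c,x_k-y)=L(x_k)-L(y)-\sum_Ju_jf_j(x_k)\ge\alpha\rho_k-C\lambda_k .$$

By 1°, $\rho_{k+1}^2\le\rho_k^2-2\alpha\lambda_k\rho_k+C\lambda_k^2$. So there is a constant $K$ such that $\rho_{k+1}\le\rho_k-\alpha\lambda_k/2$ when $\rho_k\ge K\lambda_k$. When $\rho_k<K\lambda_k$, we have $\rho_{k+1}\le\rho_k+\lambda_k\le(K+1)\lambda_k$.

The inequality $\rho_k\le(K+2)\lambda_k$ is therefore reached by the time the steps made from $U_r$ add up to more than $2r/\alpha$. It persists as long as $\lambda_{k+1}/\lambda_k\ge1-\alpha/(2K+4)$. In view of 3°,

$$x_k\in U_r,\qquad|F(x_k)|\le C\lambda_k\tag{6}$$

for all large $k$ in assertion 1). In assertion 2), (6) holds for $N/2\le k\le N-C$, because the sums of the steps over each of the first two quarters of the process tend to infinity with $N$. From now on we use only indices in these ranges.

**Step 4.** The usual estimate of $|x_k-y|^2$ loses $\lambda_k^2$ at each iteration. We cancel this loss by passing to

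$$W(x,y)=|x-y|^2-|BF(x)|^2.$$

Let $F(y)=0$ and $f_i(y)\le-\tau\le0$ for $i\in I$. The constants in this step do not depend on $y$ or $\tau$. Put $\mu_k=\mu(x_k)$ and $\beta=(\mu_k+\lambda_k)^\nu$; the number $\beta$ is bounded.

Since $d(p_{k+1})\le C\lambda_k$, the correction from $p_{k+1}$ has weight and length $O(\lambda_k)$. By (4) and (6), along the whole path from $x_k$ to $x_{k+1}$ we have $F=O(\lambda_k)$ and $F'=A+O(\beta)$.

Consider first the objective step. Since $BAc=c$,

$$BF(p_{k+1})=BF(x_k)-\lambda_kc+O(\lambda_k\beta).$$

Also $(c,BF)=-\sum_Ju_jf_j$ and $(c,y)=L(y)$. When both squares in $W$ are expanded, the terms $\lambda_k^2$ cancel, and

$$W(p_{k+1},y)-W(x_k,y)=-2\lambda_k[L(x_k)-L(y)]+O(\lambda_k^2\beta).$$

Next consider an elementary step $z'=z-h$ of weight $t$. Put $t_I=\sum_It_i$ and $h_J=\sum_Jt_ja_j$. Then

$$h=h_J+O(\beta t+t_I),\qquad BF(z')=BF(z)-h_J+O(\beta t+t_I),$$

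and all the vectors appearing here are $O(\lambda_k)$. Using convexity and $t_if_i(z)\ge0$, we get

$$|z'-y|^2-|z-y|^2\le-2\sum_Jt_jf_j(z)-2\tau t_I+|h_J|^2+C\lambda_k(\beta t+t_I).$$

Using $(a_j,BF)=f_j$ for $j\in J$, we get

$$|BF(z')|^2-|BF(z)|^2\ge-2\sum_Jt_jf_j(z)+|h_J|^2-C\lambda_k(\beta t+t_I).$$

Thus the step increases $W$ by at most $C\lambda_k\beta t+2(C_1\lambda_k-\tau)t_I$, for a fixed constant $C_1$. Adding up all the steps, we find that for $\tau\ge C_1\lambda_k$

$$W(x_{k+1},y)-W(x_k,y)\le-2\lambda_k[\mu_k^q-\mu(y)^q]+C\lambda_k^2(\mu_k+\lambda_k)^\nu.\tag{7}$$

**Step 5.** We now sum (7) over $a\le k<b$. Put $\lambda=\lambda_a$, so that $\lambda_k\le\lambda$. Let $x$ be either $x_a$ or a point of $\tilde M$, put $m=\mu(x)$, and suppose that $\mu_k\ge m$ for $a\le k<b$.

Choose $y$ by (5) with $\tau=C_1\lambda$. Then $|y-x|\le C\lambda$, and by (4)

$$\mu(y)^q-m^q\le C\lambda(\mu_k+\lambda)^\nu.$$

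Moreover,

$$2(\mu_k^q-m^q)\ge2\mu_k^\nu(\mu_k-m)\ge(\mu_k+\lambda)^\nu(\mu_k-m-\lambda),$$

since the last expression can be positive only when $\mu_k>\lambda$. So the right side of (7) is at most

$$-\lambda_k(\mu_k+\lambda)^\nu(\mu_k-m-C_2\lambda)$$

for a fixed constant $C_2$. Whatever the sign of the last factor, this bound remains valid when $(\mu_k+\lambda)^\nu$ is replaced by $H=(m+C_2\lambda+\lambda)^\nu$. Since $F(x_b)=O(\lambda)$, summation gives

$$|x_b-y|^2+H\sum_{k=a}^{b-1}\lambda_k(\mu_k-m-C_2\lambda_a)\le|x_a-y|^2+C\lambda_a^2,\qquad H\ge\lambda_a^\nu.\tag{8}$$

**Step 6.** Let $\lambda_k=\varepsilon$. By (8) with $x=0$, there are infinitely many indices $a$ with $\mu_a\le(C_2+1)\varepsilon$. For each of them, (5) gives a point $y'\in\Sigma$ within $C\varepsilon$ of $x_a$, and $E(y')=L(y')\le C\varepsilon^q$ by (4). Hence

$$|x_{a+1}-\tilde M|\le|x_a-\tilde M|+\varepsilon\le\delta(C\varepsilon^q)+C\varepsilon.$$

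Given a large $b$, let $a$ be the last such index before $b$. If $a+1<b$, apply (8) from $a+1$ to $b$, taking for $x$ the point of $\tilde M$ nearest to $x_{a+1}$. The sum is nonnegative, so $|x_b-\tilde M|\le|x_{a+1}-\tilde M|+C\varepsilon$. As $|p_{b+1}-x_b|=\varepsilon$, assertion 1) follows.

**Step 7.** For assertion 2), put $\varepsilon=N^{-1/(q+1)}$, so that $N\varepsilon=\varepsilon^{-q}$. Let $i^*$ be the largest integer with $2^{i^*}\le N\varepsilon$. Form the segments

$$\Delta_i=\{k\mid2^{-i-1}N<N-k\le2^{-i}N\},\qquad1\le i\le i^*.$$

For large $N$, (6) holds on all of them. On $\Delta_i$ the steps lie between $\varepsilon_i/2$ and $\varepsilon_i=2^{-i}\varepsilon$. Their sum $S_i$ is of exact order $4^{-i}N\varepsilon$. Let $m_i=\min_{\Delta_i}\mu_k$.

Inequality (8) on $\Delta_1$, with $x=0$, gives $m_1\le C\varepsilon+C\varepsilon^{-\nu}/S_1\le C\varepsilon$.

Suppose that $m_{i+1}>m_i$. Choose $a\in\Delta_i$ with $\mu_a=m_i$, and apply (8) with $x=x_a$, summing to the end of $\Delta_{i+1}$. This gives

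$$S_{i+1}(m_{i+1}-m_i)\le C_2\varepsilon_i(S_i+S_{i+1})+C\varepsilon_i^{2-\nu}.$$

Since $\varepsilon_i^{2-\nu}\le\varepsilon_i$, in every case $m_{i+1}\le m_i+C2^{-i}\varepsilon+C2^i/N$. Summing over $i$ yields $m_{i^*}\le C\varepsilon$.

At an index $a\in\Delta_{i^*}$ where this minimum is attained, $N-a<2/\varepsilon$ and $\lambda_a<2/N$. Therefore $E(x_a)\le L(x_a)+C\lambda_a\le C\varepsilon^q$. By 2°, the remaining path from $x_a$ to $p_N$ has length at most $C\sum_{k\ge a}\lambda_k\le C/(N\varepsilon)=C\varepsilon^q$. This proves assertion 2).

Finally, 4° gives $n_0\le C/\varepsilon$, and $n_k\le1+C\lambda_{k-1}/\lambda_k\le C$ for $k\ge1$. The theorem is proved.

Let us compare this with earlier work. For methods that alternate objective steps with relaxation steps, the error bounds known to us without growth conditions have order $N^{-1/2}$; see [2, 3]. For the related switching gradient method with smooth data, [4] obtains the same order and argues informally that it is inherent. The exponent $2/3$ is familiar for incremental gradient methods on unconstrained smooth sums [5], where each summand receives a prescribed weight. In (3), the weights depend on the violations.

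Several ingredients of the proof are borrowed. The reformulation of (U) in Step 1 is due to Kyparisis [6], and (5) is an error bound of Robinson's type [7]. Step 3 follows the idea of aiming toward an active manifold in [8], where subgradient iterates are also shown to shadow an inexact gradient method on that manifold. Comparison with earlier iterates over dyadic segments is used in [9], and linearly decreasing steps in [10]. Steps 4 and 5 supply the new estimate, which holds for arbitrary corrections and allows active constraints with zero multipliers.

**III.** Neither exponent in Theorem 1 can be raised, even for one constraint.

**Theorem 2.** *Let $0<\nu\le1$. Consider problems in the plane with one constraint $f\in C^{1,\nu}$ (infinitely differentiable if $\nu=1$) that have a unique solution and satisfy (U).*

*1) For every $q'>q$ there is such a problem with the following property. For small $\varepsilon$, the process with $\lambda_k=\varepsilon$, operator 1), $\omega=1$ and $n_k=1$ has a stationary point $p(\varepsilon)$, which tends to the solution as $\varepsilon\to0$. For every $C$ and all sufficiently small $\varepsilon$,*
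$$|p(\varepsilon)-\tilde M|>\delta(C\varepsilon^{q'})+C\varepsilon.$$

*2) For every positive sequence $\theta_N\to0$ there are such a problem, a point $p_0$, and infinitely many $N$ for which every process (3) from $p_0$ satisfies*
$$E\ge\theta_NN^{-q/(q+1)}\quad\text{on the convex hull of }p_0,x_0,\dots,x_{N-1},p_N.$$

In assertion 2), the steps and corrections may be chosen with full knowledge of the problem, and a correction may contain any number of elementary steps.

We first isolate a construction that will also be used in Section IV. Fix a small $\gamma_0\in(0,1/2]$. A **profile** is an even convex function $g\in C^\infty(R)$ with $g(0)=0$ and

$$0<g'(\xi)\le\gamma_0\min(\xi,1)\qquad(\xi>0).$$

Note that $g(\xi)\le\xi g'(\xi)$.

**Lemma.** *Let $\varkappa>1$. Suppose that each profile $g$ determines a problem with a variable $\xi$ absent from the objective, together with a family of processes (3) starting at $\xi=1$. Suppose that, with $C$ independent of $g$, the following hold for these processes:*

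*a) $E\ge g(\xi)/C$ everywhere;*

*b) no elementary step from a point with $\xi>0$ lowers $\xi$ by more than $\xi/4$;*

*c) if $0<X<1$ and $Ng'(X)^\varkappa\le X^2/C$, then the decreases of $\xi$ in those steps of the first $N$ corrections that start in $0<\xi\le X$ add up to less than $X/4$.*

*Then for every positive sequence $\theta_N\to0$ there are a profile and infinitely many $N$ such that, for each process of the family, $E\ge\theta_NN^{-1/\varkappa}$ on the convex hull of the points visited up to $p_N$.*

**Proof.** Let $X$ and $N$ be as in c). By b), $\xi$ stays positive, and a step from $\xi>X$ ends at $\xi>3X/4$. By c), the subsequent steps starting in $(0,X]$ cannot bring $\xi$ below $X/2$. Thus $\xi\ge X/2$ on the convex hull in question.

Put $X_i=8^{-i}$ and $\gamma_i=X_i^3N_i^{-1/\varkappa}$ for $i\ge1$. Here the integers $N_i$ increase so fast that $\theta_{N_i}\le X_i^5$ and $\gamma_i\le\gamma_0X_i^{i+1}$. Take a nondecreasing $\chi\in C^\infty$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$, and define

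$$g'(\xi)=\sum_{i\ge1}(\gamma_i-\gamma_{i+1})\chi(\xi/X_i)\qquad(\xi\ge0).$$

The series converges uniformly with all its derivatives and defines a profile, with $g'=\gamma_i$ on $[X_i/4,X_i]$. For large $i$ the pair $X_i,N_i$ satisfies the condition in c). By a),

$$E\ge g(X_i/2)/C\ge X_i^4N_i^{-1/\varkappa}/(4C)\ge\theta_{N_i}N_i^{-1/\varkappa}$$

for large $i$. The lemma is proved.

**Proof of Theorem 2.** Take a convex $\psi\in C^\infty[0,\infty)$ that is constant near $0$ and satisfies $\psi(r)=r$ for $r\ge1/2$. Then $\psi(r)\ge r$ and $0\le\psi'\le1$. For a profile $g$, minimize $-\eta$ subject to

$$f(\xi,\eta)=\psi\bigl((|1+\xi|^q+|\eta|^q)^{1/q}\bigr)-(1+\xi)+\eta+g(\xi)\le0 .$$

The function $f$ is convex and has the stated smoothness. We have $f\ge\eta+g(\xi)$, $f(0)=0$ and $\nabla f(0)=(0,1)$. Hence the origin is the only solution, $u=1$ is the only multiplier, and $E\ge g/2$. This is condition a). Also $f_\eta\ge0$ everywhere, so $\eta$ never increases during a correction.

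For $\xi>0$, put $\zeta=\eta/(1+\xi)$. Then

$$\begin{gathered}f=(1+\xi)\bigl[(1+|\zeta|^q)^{1/q}-1+\zeta\bigr]+g,\\ f_\xi=g'-\bigl[1-(1+|\zeta|^q)^{-\nu/q}\bigr],\qquad|f_\eta-1|\le|\zeta|^\nu.\end{gathered}\tag{9}$$

The bracket in $f_\xi$ increases with $|\zeta|$ and has exact order $|\zeta|^q$ for $|\zeta|\le1$. So an elementary step taken far from the line $\eta=0$ moves $\xi$ away from zero.

More precisely, a step lowers $\xi$ only if $f_\xi>0$. For small $\gamma_0$ this forces $|\zeta|\le Cg'(\xi)^{1/q}$. By (9) and (2), the weight $t$ of such a step and the derivative $f_\eta$ then satisfy

$$\tfrac12\le f_\eta\le2,\qquad t\le8f\le C(1+\xi)g'(\xi)^{1/q}.$$

The decrease of $\xi$ is at most $tg'(\xi)\le C\gamma_0\xi$, which gives b).

If such a step starts at $\xi\le X<1$, it begins and ends in the strip $|\eta|\le Cg'(X)^{1/q}$. It lowers $\xi$ by at most $2g'(X)$ times the amount by which it lowers $\eta$. Since $\eta$ is monotone during a correction, all such steps of one correction lower $\xi$ by at most $Cg'(X)^{1+1/q}$ in total. Thus c) holds with $\varkappa=1+1/q$. The lemma, with $p_0=(1,0)$, proves assertion 2).

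For assertion 1), choose an even $s\ge4$ with $q/(s-1)<\min(1,q'/s)$, and a profile equal to $\xi^s$ near zero. For small $\xi>0$, the equation $f_\xi=0$ has exactly one root $\eta>0$. This root is continuous in $\xi$ and has exact order $\xi^{(s-1)/q}$.

At $p=(\xi,\eta)$ put $\varepsilon=f(p)/f_\eta(p)$. By (9), $\varepsilon=\eta(1+o(1))$ as $\xi\to0$, and by continuity every small $\varepsilon$ arises in this way. We have $\varphi(p)=(\xi,\eta-\varepsilon)$ and $f(\varphi(p))=o(\varepsilon)$. Hence $p$ is stationary for (3).

The distance from $p$ to the solution is at least $\xi$, which has exact order $\varepsilon^{q/(s-1)}$. On the other hand, $E\le t$ implies $|\eta|\le t$ and $g(\xi)\le2t$, so $\delta(t)=O(t^{1/s})$. The choice of $s$ now gives assertion 1). The theorem is proved.

Assertion 2) covers every operator that is computed from $z$, $f(z)$ and $\nabla f(z)$ alone and is Fejér for all smooth convex $f$. Indeed, testing it on the affine function with the same data shows that it must move along $-\nabla f(z)$ and obey (2).

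**IV.** We turn to condition (U). Among strictly solvable systems, no weaker condition on the active gradients can replace it in Theorem 1.

**Theorem 3.** *Let $c,a_1,\dots,a_l\in R^n$, $|c|=1$. Suppose that the system $(a_j,z)<0$ is solvable and that $c+\sum u_ja_j=0$ has more than one solution $u\ge0$. Consider problems in $(\xi,z)\in R^{1+n}$ with objective $(c,z)$, convex $C^\infty$ constraints, and a bounded optimal set containing the origin, at which the active gradients are $(0,a_1),\dots,(0,a_l)$.*

*1) There is such a problem with $D(\varepsilon)=O(\sqrt\varepsilon)$ on which, for every small $\varepsilon$, some process (3) with $\lambda_k=\varepsilon$ and $|p_0|\le1$ satisfies $|p_k-\tilde M|\ge\sqrt\varepsilon$ for all $k$.*

*2) For every positive sequence $\theta_N\to0$ there are such a problem, a point $p_0$, a rule for the corrections, and infinitely many $N$ for which $E(p_N)\ge\theta_NN^{-1/2}$, whatever the steps $\lambda_k$.*

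*For $n=1$, $c=-1$, $a_1=1$, $a_2=2$, the corrections can be powers of operator 1). One may then take $\omega=1$ and $n_k=1$ in assertion 1), and any $\omega$ and any admissible $n_k$ in assertion 2).*

In the situation of assertion 1), the estimate of Theorem 1 would be $O(\varepsilon)$.

**Proof.** By strict solvability, the set of solutions $u\ge0$ is bounded. Extend a segment between two solutions as far as possible. After renumbering, we obtain solutions $u,u'$ with $u_1=0<u_1'$. For a profile $g$, take the constraint functions

$$f_1=(a_1,z)+g(\xi),\qquad f_j=(a_j,z)\quad(2\le j\le l),$$

and add linear constraints confining each coordinate of $z$ to $[-2,2]$.

The identity $(c,z)+\sum u_j'f_j=u_1'g(\xi)$ shows that the origin is optimal, that $\xi=0$ on $\tilde M$, and that $g\le CE$. So $\tilde M$ is bounded and condition a) holds.

Let $P$ be the projection onto the cone $\{z\mid(a_j,z)\le0,\ 2\le j\le l\}$. Since $u_1=0$, we have $P(-\lambda c)=0$, and therefore

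$$|P(z-\lambda c)|\le|z|\qquad(\lambda>0).\tag{10}$$

We claim that elementary steps on $f_2,\dots,f_l$ can bring any $z$ arbitrarily close to $z^*=Pz$. Write $z-z^*=\sum_{j\ge2}w_ja_j$, where $w_j\ge0$ and $w_j(a_j,z^*)=0$. Then $|z-z^*|^2=\sum w_j(a_j,z)$. Choose the index $j$ of the largest term, make the step of weight

$$t_j=\min\{w_j,\ (a_j,z)/|a_j|^2\},$$

and replace $w_j$ by $w_j-t_j$. This preserves the representation of $z-z^*$. Both factors of $w_j(a_j,z)$ remain bounded above. So $t_j$ is bounded away from zero as long as $|z-z^*|$ is. Since $\sum w_j$ stays nonnegative, the claim follows. These steps do not change $\xi$.

For assertion 1), let $g=\gamma_0\xi^2/2$ near zero. Hoffman's theorem [11] states that the distance to the solution set of a solvable linear system of inequalities is at most a constant times the largest violation. Applied to $z$, and combined with $g\le CE$, it gives $D(\varepsilon)=O(\sqrt\varepsilon)$.

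Start at $(\sqrt\varepsilon,0)$ and use only the approximate projections just described. If their errors have a sufficiently small sum, then (10) keeps the $z$-part of $x_k$ so small that $d(x_k)\le\varepsilon$. The coordinate $\xi$ remains equal to $\sqrt\varepsilon$, as required.

For assertion 2), start at $(1,0)$. Let $z_k$ be the $z$-part of $x_k$, and put $z_{-1}=0$. The $k$th correction has two stages. First, approximate $P$ until $|z|^2\le|z_{k-1}|^2+2^{-k-1}$, which is possible by (10). Then apply operator 1) with $\omega=1$ until $d\le\lambda_k$.

By 1° with $y=0$, we have $\xi^2+|z|^2\le2$ throughout the second stages. So the bounds on the coordinates are never used. By 2°, the weights $T_k$ of the second stages are bounded independently of $g$. Hence $\xi$ does not increase, and b) holds for small $\gamma_0$.

A second-stage step on $f_j$ has weight $t=f_j/|\nabla f_j|^2$, and

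$$|z'|^2\le|z|^2-tf_j+2tg(\xi).$$

For the first step of the stage, 2° gives $tf_j\ge d^2/C\ge T_k^2/C$. Put $\gamma=g'(X)$. If the stage begins at $\xi\le X<1$, then $g(\xi)\le\gamma$ throughout it, and

$$T_k^2/C\le|z_{k-1}|^2-|z_k|^2+2^{-k-1}+2\gamma T_k .$$

The indices $k<N$ of such stages are consecutive. Let $T$ be the sum of their weights. Summation and the Cauchy inequality give $T^2\le CN(1+\gamma T)$, whence $T\le C(\sqrt N+\gamma N)$. At most one further stage contains steps starting in $(0,X]$, and its weight is bounded. The total decrease in c) is therefore at most $C(\gamma\sqrt N+\gamma^2N)$. Thus c) holds with $\varkappa=2$, and the lemma proves assertion 2).

It remains to treat the special case $f_1=z+g(\xi)$, $f_2=2z$. Here the bounds on $z$ are unnecessary, and we omit them. For the quadratic profile, the point $(\sqrt\varepsilon,\varepsilon)$ is stationary when $\omega=1$ and $n_k=1$. This gives assertion 1).

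For any $\omega$, operator 1) uses $f_1$ only where $-g<z\le g$. Such a step has weight at most $4g$, so it begins and ends in $|z|\le5g$, with $g$ evaluated at its starting point. It lowers $\xi$ by $g'$ times the decrease of $z$. This gives b). Since $z$ never increases during a correction, the steps of one correction that start in $(0,X]$ lower $\xi$ by at most $10g'(X)^2$. The lemma again applies with $\varkappa=2$. The theorem is proved.

The order of $D(\varepsilon)$ is in fact attained by all four operators of [1] on a single problem. Take $c=-(1,1)/\sqrt2$, the quadratic profile, and

$$f_1=z_1/2-2z_2+g(\xi),\qquad f_2=z_1,\qquad f_3=z_2,$$

where $z_1,z_2$ now denote coordinates. Since $(2,0,5)/\sqrt2$ is a multiplier vector, $D(\varepsilon)=O(\sqrt\varepsilon)$ as above. Let $\omega=1$. Operator 2) with equal constants, operators 3) and 4), and the square of operator 1) all send $(\sqrt\varepsilon,\varepsilon/\sqrt2,\varepsilon/\sqrt2)$ to $(\sqrt\varepsilon,0,0)$. The former point is therefore stationary for (3) with $\lambda_k=\varepsilon$.

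**V.** In computations with Lipschitz gradients under (U), one need only fix $N$ in advance and put $\lambda_k=N^{-1/3}(1-k/N)$. The multipliers, the active constraints and the Lipschitz constants need not be known, although they affect the constant in the bound $O(N^{-2/3})$.

The lower bounds concern the processes (3), not all first-order methods. When the multipliers are not unique, we have proved the lower bound with exponent $1/2$ for operator 1) and for the corrections constructed in Theorem 3. We have not determined the best exponent for operators 2)–4) with variable steps in that case.

## REFERENCES CITED

1. I. I. Eremin, Vl. D. Mazurov, An iterative method for solving a convex programming problem, *Dokl. Akad. Nauk SSSR* (1966).
2. S. Hutchinson, M. Alizadeh, Constrained online convex optimization with Polyak feasibility steps, arXiv:2502.13112.
3. A. Chakraborty, A. Nedić, Randomized feasibility methods for constrained optimization with adaptive step sizes, arXiv:2601.20076.
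4. A. Upadhyay, S. B. Moon, A. Hashemi, Optimization via first-order switching methods: skew-symmetric dynamics and optimistic discretization, arXiv:2505.09146.
5. K. Mishchenko, A. Khaled, P. Richtárik, Random reshuffling: simple analysis with vast improvements, *NeurIPS* (2020).
6. J. Kyparisis, *Math. Programming*, 32, 242 (1985).
7. S. M. Robinson, *SIAM J. Numer. Anal.*, 13, 497 (1976).
8. D. Davis, D. Drusvyatskiy, L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.
9. P. Jain, D. Nagaraj, P. Netrapalli, Making the last iterate of SGD information theoretically optimal, *COLT* (2019).
10. M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
11. A. J. Hoffman, *J. Res. Nat. Bur. Standards*, 49, 263 (1952).
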